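\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newenvironment{proofof}[1]{\noindent{\bf Proof of {#1}:~~}}{\hfill\(\square\)\par\medskip}

\title{A simpler proof of the two-task impossibility\\ for fair representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A fair data representation is meant to be built once and then reused for many prediction tasks. Lechner, Ben-David, Agarwal and Ananthakrishnan showed that this already fails for two tasks: outside trivial cases, a representation that permits perfect prediction of both cannot guarantee Equalized Odds for both.

We prove their theorem with a single application of the law of total probability. A classifier that satisfies Equalized Odds shrinks the gap between the groups' success rates, unless it copies or flips the true label. So a perfect classifier for the task with the larger gap is unfair for the other task. The argument uses only one of the two fairness assumptions and one of the two accuracy assumptions, and degenerate distributions need no separate treatment. It also shows that the original statement needs one correction: a task and its label-flipped copy must count as the same task.
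\end{abstract}

\section{Introduction}

Data about individuals is often collected by one party and used for decisions by many others. Zemel et al.\ \cite{zemel} proposed that the collector release only a \emph{representation} of the data, chosen so that every classifier built on it is fair. The main theorem of Lechner et al.\ \cite[Theorem 1]{lechner} limits this approach when fairness means Equalized Odds (EO). Take two different tasks over the same population, at least one of which has labels correlated with group membership. Then no representation allows perfect accuracy on both while making every classifier fair for both. The purpose of this paper is to give a simpler proof of that theorem.

\subsection{Why should the theorem be true?}

Call the difference between the two groups' rates of positive labels the \emph{gap} of a labeling. An EO fair classifier behaves like a noisy copy of the ground truth, with the same noise in both groups, and such noise shrinks the gap. Now take the task whose gap is larger in absolute value. Its labeling cannot be a noisy copy of the other one. A representation that expresses this labeling therefore expresses a classifier that is unfair for the other task.

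\subsection{Our results}

\begin{enumerate}
\item \emph{A short, self-contained proof} (Theorem~\ref{thm:main}). It consists of one linear identity and one comparison.
\item \emph{Half of the assumptions suffice} (Corollary~\ref{cor:half}). Accuracy on the task with the larger gap already conflicts with fairness on the other task.
\item \emph{The exact scope of the theorem} (Claim~\ref{clm:flip}). As printed in \cite{lechner}, the statement also covers two tasks whose labels are opposite everywhere. It is false for such pairs, and we prove it for all the others.
\end{enumerate}

\noindent{\bf Paper road map:} Section~\ref{sec:related} compares our argument with the known ones. Section~\ref{sec:setup} fixes the definitions, Section~\ref{sec:main} gives the proof, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Write $t_1,t_2$ for the two labelings and $A,D$ for the two groups. Lechner et al.\ \cite{lechner} observe that their assumptions make each labeling EO fair with respect to the other. They split the domain into eight cells, express the cell probabilities through three ratio constants, and solve for the success rates. The computation is carried out when all eight cells are non-empty, and the remaining cases are described as analogous. Opposite labelings fall among those remaining cases.

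If one labeling is viewed as a predictor of the other, this mutual fairness is the combination of \emph{separation} and \emph{sufficiency}. The conflict between these criteria goes back to Chouldechova \cite{chouldechova} and Kleinberg et al.\ \cite{kmr}, and Barocas et al.\ \cite[Chapter 3]{bhn} prove it under non-degeneracy assumptions. The two shortest arguments we know of that cover all distributions are the following, translated to our setting.

\begin{description}
\item[The intersection property] of conditional independence (see Peters \cite{peters} and Boege \cite[Section 3.2]{boege}). One fairness assumption gives $P[A\mid t_1,t_2]=P[A\mid t_1]$, and the other gives $P[A\mid t_1,t_2]=P[A\mid t_2]$. Hence this posterior is constant on each connected component of the support of $(t_1,t_2)$. One then determines which supports are disconnected, and converts a constant posterior back to equal success rates.

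\item[Recalibration,] as in Smola and Smola \cite[Theorem 4.1(ii)]{smola}. One introduces the score $s=P[t_2=1\mid t_1]$. One fairness assumption shows that the mean of $s$ in each group is that group's success rate for $t_2$. The other shows that the difference of these means is the gap of $t_2$ times $\mathbb{E}[s\mid t_2=1]-\mathbb{E}[s\mid t_2=0]$. A non-zero gap forces $s=t_2$, and one then passes from $s$ back to $t_1$.
\end{description}

Both arguments derive one equation from each fairness assumption and then combine the two. Ours derives only one. It is closest to the recalibration argument, and keeps that argument's second equation and equality case. It dispenses with the auxiliary score, the first equation, and the passage back to $t_1$. In their place we only choose which task to call the first.

The equation we keep (Lemma~\ref{lem:gap}) is not new. It underlies the incompatibility of Demographic Parity and EO in \cite[Chapter 3]{bhn}, and it is a special case of the identity in \cite[Section 4.2]{smola}. Zhao et al.\ \cite[Theorem 3.1]{zhao} proved the resulting non-strict inequality: over an EO fair representation, no classifier has a larger gap than the ground truth. Our contribution is the observation that, once the tasks are ordered by their gaps, this equation alone proves the two-task theorem. We have not seen that observation elsewhere. The proof below does not rely on any cited result.

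\section{Formal Setup}\label{sec:setup}

We work in the setting of \cite{lechner}. The domain $X$ is partitioned into groups $A$ and $D$, and $G(x)$ denotes the group of $x$. All tasks share a marginal distribution $P$ over $X$, with $P(A),P(D)>0$ so that success rates are defined. Functions are measurable, and we identify functions on $X$ that agree $P$-almost everywhere.

A \emph{task} is given by a ground truth labeling $t:X\to\{0,1\}$. Allowing random labels would add nothing here, since a task that admits a perfect classifier has deterministic labels. A \emph{representation} is a map $F:X\to Z$, and the classifiers expressible over it form the class $\mathcal{H}_F=\{\varphi\circ F \mid \varphi:Z\to\{0,1\}\}$. The representation \emph{allows perfect accuracy} for $t$ if one of them has zero loss, that is, if $t\in\mathcal{H}_F$.

\subsection{Notions of group fairness}

\begin{defn}[Gap]
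The gap of a function $h:X\to\{0,1\}$ is
\[ \Delta(h)=P[h=1\mid A]-P[h=1\mid D]. \]
A task $t$ has \emph{equal success rates} if $\Delta(t)=0$.
\end{defn}

\begin{defn}[Equalized Odds \cite{hardt}]
A classifier $h$ is EO fair for $t$ if $h$ and $G$ are independent given $t$. Equivalently, the groups share a false positive rate $r_0\in[0,1]$ and a true positive rate $r_1\in[0,1]$:
\begin{equation}\label{eq:eo}
P[h=1,\ t=y\mid g]=r_y\,P[t=y\mid g]\qquad\text{for all } y\in\{0,1\},\ g\in\{A,D\}.
\end{equation}
\end{defn}

Here $r_y=P[h=1\mid t=y]$, with an arbitrary value if $P[t=y]=0$. When a label does not occur in a group, \eqref{eq:eo} reads $0=0$, so no positivity assumption is involved.

\begin{defn}[Adversarial fairness \cite{lechner}]
A representation $F$ is adversarially EO fair for $t$ if all classifiers in $\mathcal{H}_F$ are EO fair for $t$.
\end{defn}

\section{Can one fair representation serve two tasks?}\label{sec:main}

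The following is the main theorem of \cite{lechner}, with the necessary meaning of ``different tasks'' made explicit.

\begin{thm}\label{thm:main}
Let $t_1,t_2$ be tasks over the same marginal, with $t_1\neq t_2$ and $t_1\neq 1-t_2$. Suppose that at least one of them has unequal success rates. Then no representation $F$ has all three of these properties:
\begin{enumerate}
\item $F$ is adversarially EO fair for $t_1$;
\item $F$ is adversarially EO fair for $t_2$;
\item $F$ allows perfect accuracy for both $t_1$ and $t_2$.
\end{enumerate}
\end{thm}

The only computation in the proof is the following one.

\begin{lem}\label{lem:gap}
If $h$ is EO fair for $t$, with rates $r_0,r_1$, then $\Delta(h)=(r_1-r_0)\,\Delta(t)$.
\end{lem}

\begin{proofof}{Lemma~\ref{lem:gap}}
Summing \eqref{eq:eo} over $y$ gives $P[h=1\mid g]=r_0+(r_1-r_0)\,P[t=1\mid g]$. Subtract the case $g=D$ from the case $g=A$.
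\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
Number the tasks so that $|\Delta(t_1)|\geq|\Delta(t_2)|$. Then $\Delta(t_1)\neq0$. If $F$ has properties 2 and 3, then $t_1\in\mathcal{H}_F$ is EO fair for $t_2$, so
\[ 0<|\Delta(t_1)|=|r_1-r_0|\,|\Delta(t_2)|\leq|r_1-r_0|\,|\Delta(t_1)|. \]
Thus $|r_1-r_0|\geq1$, and $(r_0,r_1)$ is $(0,1)$ or $(1,0)$. By \eqref{eq:eo}, this says that $t_1=t_2$ or $t_1=1-t_2$, a contradiction.
\end{proofof}

After the tasks were numbered, the proof used neither fairness for $t_1$ nor accuracy for $t_2$. It therefore establishes a stronger statement.

\begin{cor}\label{cor:half}
Let $t_1,t_2$ be as in Theorem~\ref{thm:main}, with $|\Delta(t_1)|\geq|\Delta(t_2)|$. No representation that allows perfect accuracy for $t_1$ is adversarially EO fair for $t_2$.
\end{cor}

\subsection{Why opposite labelings must be excluded}

Theorem 1 of \cite{lechner} asks only that the two tasks be different. (The exclusion of opposite labelings appears in their Claim 2, but not in that theorem or its lemma.) The next claim shows that our condition $t_1\neq1-t_2$ removes only counterexamples, so Theorem~\ref{thm:main} covers every pair of tasks for which the original statement is true.

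\begin{clm}\label{clm:flip}
If $t_1=1-t_2$, then the representation $F=t_1$ has properties 1--3, whatever the success rates.
\end{clm}

\begin{proofof}{Claim~\ref{clm:flip}}
We have $\mathcal{H}_F=\{0,1,t_1,t_2\}$, which gives property 3. Given the label of either task, each of these classifiers is constant, and hence independent of $G$. This gives properties 1 and 2.
\end{proofof}

For a concrete instance, take six equally likely individuals, three in each group. Let $t_1$ label two members of $A$ and one member of $D$ positively, and let $t_2=1-t_1$. The tasks disagree on every individual, their gaps are $1/3$ and $-1/3$, and both labels occur in both groups. Yet $F=t_1$ is fair and perfectly accurate for both.

\section{Conclusion}\label{sec:conclusion}

The two-task impossibility follows from one fact about a single task: an EO fair classifier that neither copies nor flips the ground truth strictly shrinks a non-zero gap. This view also locates the conflict. A designer who knows only the success rates can already name a classifier that breaks the guarantee, namely the perfect classifier for the task with the larger gap.

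\begin{thebibliography}{10}

\bibitem{bhn}
S.~Barocas, M.~Hardt, and A.~Narayanan.
\newblock \emph{Fairness and Machine Learning: Limitations and Opportunities}.
\newblock MIT Press, 2023.

\bibitem{boege}
T.~Boege.
\newblock On the Intersection and Composition properties of conditional independence.
\newblock arXiv:2504.11978, 2025.

\bibitem{chouldechova}
A.~Chouldechova.
\newblock Fair prediction with disparate impact: A study of bias in recidivism prediction instruments.
\newblock \emph{Big Data}, 5(2):153--163, 2017.

\bibitem{hardt}
M.~Hardt, E.~Price, and N.~Srebro.
\newblock Equality of opportunity in supervised learning.
\newblock In \emph{NIPS}, 2016.

\bibitem{kmr}
J.~Kleinberg, S.~Mullainathan, and M.~Raghavan.
\newblock Inherent trade-offs in the fair determination of risk scores.
\newblock In \emph{ITCS}, 2017.

\bibitem{lechner}
T.~Lechner, S.~Ben-David, S.~Agarwal, and N.~Ananthakrishnan.
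\newblock Impossibility results for fair representations.
\newblock arXiv:2107.03483, 2021.

\bibitem{peters}
J.~Peters.
\newblock On the intersection property of conditional independence and its application to causal discovery.
\newblock arXiv:1403.0408, 2014.

\bibitem{smola}
D.~M. Smola and A.~Smola.
\newblock The Pok\'emon theorem: Fairness criteria can't catch 'em all.
\newblock arXiv:2605.09221, 2026.

\bibitem{zemel}
R.~Zemel, Y.~Wu, K.~Swersky, T.~Pitassi, and C.~Dwork.
\newblock Learning fair representations.
\newblock In \emph{ICML}, 2013.

\bibitem{zhao}
H.~Zhao, A.~Coston, T.~Adel, and G.~J. Gordon.
\newblock Conditional learning of fair representations.
\newblock In \emph{ICLR}, 2020. arXiv:1910.07162.

\end{thebibliography}

\end{document}
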